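# Gaussian sensor placement is near-optimal for every log-concave prior, even against online sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical optimal sensor placement (OSP) uses only the covariance of the state. Recent methods, such as Christoffel-DPS, use the whole prior, reconstruct nonlinearly and place sensors online. We determine how much this can gain when the prior is log-concave. Our main result is that $m$ linear measurements, chosen online, read without noise and decoded in any way, never give a smaller mean squared error than the leading $O(m)$ principal components. Consequently, an offline A-optimal design with $O(m/\epsilon)$ point sensors and a linear estimator matches every such method up to a factor $1+\epsilon$ and a noise term. At an equal budget and any noise level, the Gaussian D-optimal design collects a constant fraction of the information available to any online method. For a mixture of $M$ log-concave modes, the largest possible saving in sensors has order $M$. The proofs rest on an estimate for the covariance of hyperplane sections. Our constants are universal by the 2026 bounds on the Kannan–Lovász–Simonovits (KLS) constant. Earlier published bounds give the same results up to logarithms of the grid size.

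## 1 Introduction

Reconstructing a field from a few sensors requires a placement and a decoder. In classical OSP both are computed from the covariance of the field. One optimizes an A- or D-optimality criterion, or a related Gaussian objective, and reconstructs by kriging [6, 16]. For Gaussian priors nothing is lost: the best decoder is linear, and choosing measurements online does not reduce the mean squared error [22].

For other priors, posterior sampling has guarantees in terms of covering numbers [1, 13], and the current posterior can be used to choose the next measurement [7, 21]. Rowbottom, Huang, Schönlieb and Adcock [20] bring these ideas to OSP. They prove that roughly $\mathcal C(\mathcal P)\log\mathrm{Cov}_{\eta,\delta}(\mathcal P)$ sensors suffice for a prior $\mathcal P$, where $\mathcal C(\mathcal P)$ is the integral of a Christoffel function. In experiments, their Christoffel-DPS algorithms match Gaussian baselines with about half as many sensors. They also note that the gain can be small on nearly Gaussian data. This raises the question of how large the gain could be with better algorithms, and what a prior must look like to allow it.

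Existing lower bounds do not answer this question. The covering bound of [13] concerns offline measurements and degenerates as the noise vanishes. Entropy and rate-distortion estimates for log-concave laws [4, 18] count bits, whereas one exact reading can carry infinitely many. The bounds of [2] treat sparse signals in noise. Gribonval, Cevher and Davies [9] show that i.i.d. Laplace signals are poorly recovered from random Gaussian measurements, but they do not optimize the measurements. We know of no earlier comparison between Gaussian OSP and the best online method for general log-concave priors.

Our contributions are as follows.

1. A lower bound, for **every log-concave prior**, on the error of **every online linear sensing scheme**. Classical A-optimal placement attains it up to a constant factor in the budget.
2. A corresponding result for **information gain** and D-optimal placement, for any finite family of linear sensors and any noise level.
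3. The optimal sensor count for each log-concave prior. In particular, the factor $\mathcal C(\mathcal P)$ is unnecessary for mean-square recovery on this class.
4. A sharp extension to **mixtures**, and examples showing that the losses in the comparison with A-optimal design are needed.

The difficulty is that a non-Gaussian posterior can change in directions that were not measured. Its variance can also grow, and an online scheme may seek out the directions where this happens. We show that, on average, one exact reading lowers the log-determinant of the covariance by at most a constant more than it would for a Gaussian. Following the covariance under repeated conditioning is the central idea of stochastic localization [8, 10]. Spectral gaps were used to bound entropy in [3], and log-determinant potentials for non-Gaussian posteriors appear in [12]. Our main technical step, Lemma 6, handles exact conditioning with no loss depending on the dimension or the noise level.

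## 2 Setup and background on log-concave priors

We work on a grid of $N$ nodes, as in [20, §4]. A state is a vector $f\in\mathbb R^N$, with norm $\|f\|^2=N^{-1}\sum_i f_i^2$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_F$ for the Frobenius norm. The letters $C,c$ denote positive universal constants that may change from line to line.

A prior $\mathcal P$ is *log-concave* if it has a log-concave density on an affine subspace. Examples include Gaussian, Laplace, Besov and proper total variation priors, uniform laws on convex bodies, and their restrictions to convex sets. We write

$$
f^*=\mathbb E f^*+\sum_{j=1}^{D}\sqrt{\lambda_j}\,X_j\phi_j,\qquad T(r)=\sum_{j>r}\lambda_j , \tag{1}
$$

where $\lambda_1\ge\dots\ge\lambda_D>0$ are the covariance eigenvalues and the $\phi_j$ are orthonormal. The vector $X$ is log-concave and *isotropic*: it has mean zero and identity covariance. For integer $r$, $T(r)$ is the mean squared error of the rank-$r$ proper orthogonal decomposition (POD).

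Let $\kappa=\kappa_N\ge2$ be the least constant such that

$$
\operatorname{Var}\langle QU,U\rangle\le\kappa\,|Q|_F^2 \tag{2}
$$

for every symmetric matrix $Q$ and every isotropic log-concave $U$ of dimension at most $N$. It is at most four times the largest Poincaré constant of such a vector. Hence $\kappa_N\le C\log(2N)$ by Klartag [14]. The dimension-free Poincaré inequality [23] gives

$$
\sup_N\kappa_N<\infty ;
$$

see also [17] for quadratic forms. Since [17, 23] are recent preprints, we keep $\kappa$ explicit. They are needed only to regard $\kappa$ as a universal constant.

## 3 Theoretical setup and results

### 3.1 Setup

An *online scheme with budget* $m\ge1$ chooses linear functionals $L_1,\dots,L_m$ one at a time and reads $y_t=L_t(f^*)$. Each $L_t$ is an arbitrary measurable function of the earlier readings and of a random seed independent of $f^*\sim\mathcal P$. The output $\hat f$ is an arbitrary measurable function of the readings and the seed. Independent measurement noise can be included in the seed. Thus the definition covers noisy point sensors, posterior sampling and its diffusion approximations. Let $e_{\rm on}(m)$ be the infimum of $\mathbb E\|f^*-\hat f\|^2$ over all such schemes.

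The classical method fixes $n$ nodes $\theta_1,\dots,\theta_n$, with repetitions allowed. It reads $f^*$ there with independent $\mathcal N(0,\sigma^2)$ errors and applies the best affine estimator. Let $e_{\rm A}(n)$ be its mean squared error for the best choice of nodes. This choice is the Gaussian A-optimal design, and it depends on $\mathcal P$ only through the covariance.

### 3.2 Main theoretical results

**Theorem 1 (Lower bound for online sensing).** *Let $\mathcal P$ be log-concave. Every online scheme with budget $m$ satisfies*

$$
\mathbb E\|f^*-\hat f\|^2\ \ge\ T(C\kappa m). \tag{3}
$$

*Moreover, for $0<\delta<1$,*

$$
\mathbb P\big[\|f^*-\hat f\|^2\ge c\,\delta^2\,T(C\kappa m/\delta)\big]\ \ge\ 1-\delta. \tag{4}
$$

There is no constant in front of the right-hand side of (3), and no assumption on the eigenvalues. Online placement and nonlinear decoding together are worth at most a factor $C\kappa$ in the number of measurements. The bound (3) also holds in function spaces; see §A.7. Point sensors nearly attain it.

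**Corollary 2 (Near-optimality of A-optimal design).** *Let $\mathcal P$ be log-concave, $0<\epsilon\le1$ and $n\ge C\kappa m/\epsilon$. Then*

$$
e_{\rm A}(n)\le(1+\epsilon)\,e_{\rm on}(m)+\epsilon\sigma^2 .
$$

Posterior sampling has twice the mean squared error of the posterior mean. The same comparison therefore holds, with $2\epsilon\sigma^2$, when both methods use posterior sampling.

We next compare information at an equal budget. Fix any finite family of linear sensors, each read with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. For a list $\theta$ of $m$ sensors, let $K_\theta$ be the covariance matrix of their noiseless readings, and set

$$
\Gamma(\theta)=\tfrac12\log\det(I+\sigma^{-2}K_\theta),\qquad \Gamma_m=\max_\theta\Gamma(\theta).
$$

This is the Gaussian D-optimality criterion. The true *information gain* $\mathcal I$ of a scheme is the mutual information between $f^*$ and the record of sensors and readings.

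**Theorem 3 (Near-optimality of D-optimal design).** *Let $\mathcal P$ be log-concave.*

*(a) Every online scheme that takes $m$ noisy readings from the family satisfies*

$$
\mathcal I\le\Gamma_m+C\kappa^2\min\{m,\Gamma_m\}.
$$

*(b) Every fixed list $\theta$ of $m$ sensors satisfies $\mathcal I\ge\max\{c\,\Gamma(\theta),\ \Gamma(\theta)-Cm\}$.*

Thus the D-optimal design collects a fraction $c/\kappa^2$ of the best online information gain. It also loses at most $C\kappa^2$ nats per sensor, however small the noise. The main assertion is (a), since (b) follows quickly from the slicing theorem. Some hypothesis on the prior is necessary. For a step function with a uniformly distributed jump on a fine grid, bisection gains nearly $m$ bits at low noise, while $m$ fixed point sensors gain at most $\log_2(m+1)$ bits.

## 4 Consequences for Christoffel-DPS

### 4.1 The optimal sensor count

Recall that $\mathrm{Cov}_{\eta,\delta}(\mathcal P)$ is the least number of balls of radius $\eta$, centred in the support, that cover mass $1-\delta$. Define the POD dimension $d(\eta)=\min\{r\in\mathbb N_0:T(r)\le\eta^2\}$.

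**Corollary 4.** *Let $\mathcal P$ be log-concave.*

*(a) Any online scheme with mean squared error at most $\eta^2$ has budget $m\ge c\,d(\eta)/\kappa$.*

*(b) The A-optimal design with $2d(\eta)$ point sensors has mean squared error at most $2\eta^2+\sigma^2$.*

*(c) For $0<\delta\le1/4$, we have $d(C\eta)\le\log\mathrm{Cov}_{\eta,\delta}(\mathcal P)+3$.*

The support of a log-concave prior is convex, so its normalized secants fill the unit sphere of $\operatorname{span}\{\phi_j\}$. Its Christoffel function is therefore $\sum_j\phi_j^2$, and $\mathcal C(\mathcal P)=D$. By (c), the sufficient condition in [20] asks for at least a constant times $D\cdot d(C\eta)$ sensors. Parts (b) and (a) show that, for mean-square recovery under the true prior, the factor $D$ can be removed and the remaining factor cannot.

### 4.2 Greedy and online placement

The criterion $\Gamma$ is monotone and submodular. Repeatedly choosing the node of largest kriging variance therefore achieves $\Gamma(\theta)\ge(1-1/e)\Gamma_m$ [19]. By Theorem 3, this rule collects a fraction $c/\kappa^2$ of the best online information gain. With $\sigma=0$ and the snapshot covariance, the rule is exactly greedy Christoffel-DPS [20, Algorithm 1]. We thus obtain a guarantee for the version of that algorithm that uses the true covariance and accounts for the noise.

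Online ensemble Christoffel-DPS is subject to Theorem 1, whatever its ensemble size and drift schedule. Here $m$ counts all readings, including those taken after a sensor moves.

### 4.3 Multimodal priors

**Corollary 5.** *Let $\mathcal P$ be a mixture of $M$ log-concave laws, and define $T$ from the covariance of the mixture. Then $e_{\rm on}(m)\ge T(C\kappa Mm)$. The conclusion of Corollary 2 holds for $n\ge C\kappa Mm/\epsilon$.*

A large saving over Gaussian OSP, at errors above the noise level, is therefore possible only if the prior needs many log-concave components.

## 5 Examples

**The factor $M$ is necessary.** Take one label node and $M$ blocks of $m-1$ nodes, where $m\ge2$. Draw $i$ uniformly from $\{1,\dots,M\}$. Put the value $i$ at the label node, independent standard Gaussians in block $i$, and zeros elsewhere. This prior is a mixture of $M$ Gaussians. Reading the label and then block $i$ recovers the state from $m$ exact point readings. However, $T(r)>0$ for $r<M(m-1)$. Any $n$ fixed point sensors, with any decoder, leave at least a fraction $1-n/(M(m-1))$ of the variance in the blocks.

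**The budget must be enlarged.** Let $f^*$ have $N=m+1$ independent standard exponential entries, and measure the $m$ differences $f^*_j-f^*_{m+1}$. These determine $f^*$ up to adding a constant. Given them, $\min_jf_j^*$ is exponential with rate $m+1$. The posterior mean therefore has mean squared error

$$
(m+1)^{-2}=T(m)/(m+1).
$$

Hence the right-hand side of (3) cannot be replaced by $c\,T(m)$. Next, take $m$ independent pairs of exponentials, with $m$ even, and measure the difference in each pair. The error is then $T(3m/2)$, so the budget factor in (3) is at least $3/2$.

**A noise term is necessary, even against noisy point sensors.** Let $E_1,\dots,E_{m+1}$ be independent standard exponentials and $S=(m+1)^{-1/2}\sum_j(E_j-1)$. Let $m$ nodes carry $\beta(E_j-E_{m+1})$ and let all other nodes carry $\alpha S$. Let $N\to\infty$ and then $\beta\to\infty$. The posterior mean from the first $m$ nodes has mean squared error tending to $\alpha^2/(m+1)$. Since $S$ is uncorrelated with the differences, the limit of $e_{\rm A}(n)$ is at least $\alpha^2/(1+n\alpha^2/\sigma^2)$. For any fixed $n$, the ratio of these two values tends to $m+1$ as $\alpha\to0$.

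## 6 Discussion and limitations

For log-concave priors, the covariance determines the optimal sensor count and the optimal information gain up to constants. Skewness, sparsity-promoting convex penalties and convex constraints can give real savings, but only bounded ones.

We have not determined the best budget factor, and our proof gives a large one. A saving of one half, as reported in [20], is compatible with our results and may well matter in practice. We do not claim that the benchmarks used there are log-concave. Our upper bounds assume that the mean and covariance are known, and they concern mean squared error or information. The guarantee in [20] also covers prior mismatch and prescribed confidence levels. Finally, we treat only linear measurements and Hilbert norms.

## A Proofs

We first study a single measurement, then prove an abstract result for isotropic vectors, and finally deduce the statements in the main text.

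### A.1 Tools

Besides (2), we use the following known results.

**Prékopa's theorem.** Marginals of log-concave functions are log-concave.

**Polynomial inequalities** [5, Theorems 7 and 8]. If $\nu$ is log-concave and $g$ is a polynomial of degree at most two with $\|g\|_{L^2(\nu)}>0$, then for $t\ge1$ and $\epsilon>0$,

$$
\nu\big(|g|>Ct^2\|g\|_{L^2(\nu)}\big)\le e^{-t},\qquad \nu\big(|g|\le\epsilon\|g\|_{L^2(\nu)}\big)\le C\sqrt\epsilon. \tag{5}
$$

**The slicing theorem** [15]. An isotropic log-concave density on $\mathbb R^n$ is bounded by $C^n$. Theorems 1 and 3(a) use only the elementary case $n=2$.

**Column selection** [11]. If a matrix has at least $n\ge r$ columns, then projecting it onto the span of some $n$ of them gives squared Frobenius error at most $\frac{n+1}{n+1-r}$ times that of its best rank-$r$ approximation.

We also use the fact that a real random variable with density at most $B$ has variance at least $1/(12B^2)$. For a positive definite operator $A$ on a space of dimension $n$, set

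$$
\Phi(A)=\operatorname{tr}A-\log\det A-n\ \ge0 ,
$$

with $\det A=1$ and $\Phi(A)=0$ when $n=0$.

### A.2 A single measurement

Let $(Y,U)\in\mathbb R\times\mathbb R^n$ have a log-concave density $p(y,u)$. Let $p(y)$ and $F(y)$ be the density and distribution function of $Y$. Let $\nu$ be the law of $U$. For $0<F(y)<1$, let $\nu_y$ be the log-concave law with density $p(y,\cdot)/p(y)$, and put

$$
s(y)=\min\{F(y),1-F(y)\},\qquad \omega(y)=\log(e/s(y)).
$$

Since $2s(Y)$ is uniform on $(0,1)$, each moment of $\omega(Y)$ is a universal constant.

**Lemma 6 (Convex quadratics on a section).** *For every convex polynomial $g$ of degree at most two,*

$$
\|g\|_{L^2(\nu_y)}\le C\,\omega(y)^2\,\|g\|_{L^2(\nu)} .
$$

*Proof.* Write $s=s(y)$ and assume $g\ne0$. The function $p\circ F^{-1}$ is nonnegative on $(0,1)$. It is also concave, because its derivative is $(\log p)'\circ F^{-1}$. Within distance $s/2$ of $F(y)$, it therefore lies between $\frac12p(y)$ and $\frac32p(y)$. Each half of this range carries mass $s/2$, so

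$$
\tfrac12p(y)\le p(z)\le\tfrac32p(y)\quad\text{for } z\in J=[y-\ell,y+\ell],\qquad \ell=\frac{s}{3p(y)}.
$$

Since $g$ is convex, Prékopa's theorem shows that $(z,r)\mapsto p(z)\,\nu_z(g\le r)$ is log-concave. Hence, for $z_1,z_2\in J$,

$$
\nu_{(z_1+z_2)/2}\Big(g\le\frac{r_1+r_2}{2}\Big)\ge\frac13\sqrt{\nu_{z_1}(g\le r_1)\,\nu_{z_2}(g\le r_2)}. \tag{6}
$$

By (5), the choice $R=C\omega(y)^2\|g\|_{L^2(\nu)}$ gives $\nu(|g|>R)\le s/1000$. Call $z\in J$ *bad* if $\nu_z(|g|>R)>1/20$. The bad points have total length at most

$$
\frac{s}{1000}\cdot20\cdot\frac{2}{p(y)}=0.12\,\ell .
$$

Thus there is $\Delta\in(0,\ell)$ such that none of $y-\Delta$, $y+\Delta$ and $y+\Delta/2$ is bad.

Apply (6) to $(y-\Delta,R)$ and $(y+\Delta,R)$. This gives $\nu_y(g\le R)\ge19/60$. Next apply it to $(y,-4R)$ and $(y+\Delta,R)$. This gives

$$
\frac1{20}\ge\nu_{y+\Delta/2}\big(g\le-\tfrac32R\big)\ge\frac13\sqrt{\frac{19}{20}\,\nu_y(g\le-4R)},
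$$

so $\nu_y(g\le-4R)\le9/380$. It follows that $\nu_y(|g|\le4R)>1/4$. The second inequality in (5), applied to $\nu_y$, now yields $\|g\|_{L^2(\nu_y)}\le CR$. ∎

The lemma holds at each $y$ for all $g$ simultaneously. This lets us choose $g$ after $y$, and so turn (2) into a Frobenius bound on the conditional covariance.

**Lemma 7 (Loss of log-determinant).** *Let $n\le N$.*

*(a) If $(Y,U)$ has a log-concave density on $\mathbb R\times\mathbb R^n$, then*

$$
\mathbb E\log\det\operatorname{Cov}(U\mid Y)\ge\log\det\operatorname{Cov}\big((Y,U)\big)-\log\operatorname{Var}Y-C\kappa .
$$

*(b) Let $U$ have a log-concave density on $\mathbb R^n$. Let $Y=\langle b,U\rangle+Z$, with $Z$ an independent standard Gaussian, and $v=\operatorname{Var}\langle b,U\rangle$. Then*

$$
\mathbb E\log\det\operatorname{Cov}(U\mid Y)\ge\log\det\operatorname{Cov}U-\log(1+v)-C\kappa\frac{v}{1+v}.
$$

*Proof.* In (b), the vector $(Y,U)$ is log-concave and has the same covariance determinant as $U$. So (b) follows from (a) when $v\ge1$.

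In (a), we may standardize $Y$, subtract from $U$ its affine regression on $Y$, and whiten the remainder. In (b), we may centre and whiten $U$. It therefore suffices to prove

$$
-\mathbb E\log\det\operatorname{Cov}(U\mid Y)\le C\kappa\tau \tag{7}
$$

in two cases:

- **Case I:** $(Y,U)$ is isotropic and $\tau=1$.
- **Case II:** $U$ is isotropic, $Y=\langle b,U\rangle+Z$ and $\tau=|b|^2\le1$.

In both cases $Y$ is centred and log-concave, with variance between $1$ and $2$. Hence every moment of $\Omega(Y)$ is universally bounded, where $\Omega(y)=\omega(y)^4(1+|y|)$. Let $a(y)$ and $A(y)$ be the mean and covariance of $\nu_y$.

*Step 1: conditional expectations.* We claim that every convex polynomial $g$ of degree at most two with $\int g\,d\nu=0$ satisfies

$$
\Big|\int g\,d\nu_y\Big|\le C\sqrt\tau\,\Omega(y)\,\|g\|_{L^2(\nu)}. \tag{8}
$$

In Case I this follows from Lemma 6. In Case II, let $q(u)=\frac12\langle b,u\rangle^2-y\langle b,u\rangle$. This polynomial is convex, and $\|q\|_{L^2(\nu)}\le C\sqrt\tau(1+|y|)$. We have $d\nu_y=\mathcal Z^{-1}e^{-q}d\nu$, where $\mathcal Z\ge e^{-1/2}$ by Jensen's inequality. Using $|e^{-q}-1|\le|q|(e^{-q}+1)$, we get

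$$
\Big|\int g\,d\nu_y\Big|=\mathcal Z^{-1}\Big|\int g\,(e^{-q}-1)\,d\nu\Big|\le\int|gq|\,d\nu_y+e^{1/2}\int|gq|\,d\nu .
$$

The Cauchy–Schwarz inequality and Lemma 6, applied to both $g$ and $q$, give (8).

*Step 2: the mean and covariance.* Taking linear $g$ in (8) gives $|a(y)|\le C\sqrt\tau\,\Omega(y)$. Now take $g(u)=\langle Qu,u\rangle-\operatorname{tr}Q$ with $Q\succeq0$. By (2),

$$
\big|\operatorname{tr}\big(Q\,(A+aa^\top-I)\big)\big|\le C\sqrt{\kappa\tau}\,\Omega\,|Q|_F .
$$

This extends to all symmetric $Q$ by splitting $Q$ into its positive and negative parts. Taking the supremum over $Q$, and using $|aa^\top|_F=|a|^2$, we obtain

$$
|A(y)-I|_F\le C\sqrt{\kappa\tau}\,\Omega(y)^2. \tag{9}
$$

*Step 3: the smallest eigenvalue.* For a unit vector $w$, the pair $(Y,\langle w,U\rangle)$ is log-concave with covariance determinant at least $1$. Its density is therefore at most $C$. Concavity of $p\circ F^{-1}$ gives $p(y)\ge s(y)\sup_z p(z)\ge c\,s(y)$. So the conditional density of $\langle w,U\rangle$ is at most $C/s(y)$, and

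$$
A(y)\succeq c\,s(y)^2I .
$$

*Step 4: conclusion.* For $x\ge1/2$ we have $x-1-\log x\le(x-1)^2$. For $c\,s(y)^2\le x<1/2$ we have $x-1-\log x\le C\omega(y)(x-1)^2$. Summing over the eigenvalues of $A(y)$ and using (9) gives

$$
\mathbb E\,\Phi(A(Y))\le C\kappa\tau\,\mathbb E\big[\omega(Y)\Omega(Y)^4\big]\le C\kappa\tau .
$$

Finally, $-\log\det A=\Phi(A)+\operatorname{tr}(I-A)$, and $\mathbb E\operatorname{tr}(I-A(Y))=\mathbb E|a(Y)|^2\le C\tau$. This proves (7). ∎

### A.3 Abstract result

Apply an online scheme to an isotropic log-concave vector $X$ of dimension at most $N$. We condition on the seed throughout. Given the first $t-1$ readings, the next functional is fixed. By induction, the posterior after $t$ readings has a log-concave density on an affine subspace of codimension at most $t$. Let $a_t$ be its mean. Let $A_t$ be its covariance, viewed as a positive definite operator on the directions of that subspace.

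**Theorem 8.** *Every online scheme with budget $m$ satisfies*

$$
\mathbb E\,\Phi(A_m)+\tfrac12\,\mathbb E|a_m|^2\le C\kappa m .
$$

*Proof.* Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ readings. A functional that is constant on the current subspace changes nothing. Otherwise, the measurement is equivalent to reading $\langle b,X\rangle$ for a unit vector $b$ parallel to that subspace. Set

$$
v_t=\langle A_{t-1}b,b\rangle,\qquad e_t=\mathbb E_{t-1}|a_t-a_{t-1}|^2=\operatorname{tr}A_{t-1}-\mathbb E_{t-1}\operatorname{tr}A_t .
$$

Since $\langle b,a_t\rangle=\langle b,X\rangle$, we have $e_t\ge v_t$.

Apply Lemma 7(a) in orthonormal coordinates whose first axis is $b$. The dimension drops by one, so

$$
\mathbb E_{t-1}\Phi(A_t)-\Phi(A_{t-1})\le-e_t+\log v_t+1+C\kappa .
$$

Now $\log v_t\le\log e_t\le e_t/2$. Therefore

$$
\mathbb E_{t-1}\Phi(A_t)+\tfrac12e_t\le\Phi(A_{t-1})+C\kappa .
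$$

Take expectations and sum over $t$. We have $\Phi(A_0)=0$. Since $(a_t)$ is a martingale starting at zero, we also have $\sum_t\mathbb Ee_t=\mathbb E|a_m|^2$. ∎

### A.4 Proof of Theorem 1

By (1), a scheme for $f^*$ is a scheme for $X$. Let $\beta_j$ be the second moment of the $j$th coordinate of $a_m$. Then $0\le\beta_j\le1$, and Theorem 8 gives $\sum_j\beta_j\le r$ for an integer $r\le C\kappa m$. The posterior mean minimizes the mean squared error, and the $\lambda_j$ are nonincreasing. Hence

$$
\mathbb E\|f^*-\hat f\|^2\ge\sum_j\lambda_j(1-\beta_j)\ge T(r). \tag{10}
$$

This proves (3).

For (4), Markov's inequality gives $\Phi(A_m)\le C\kappa m/\delta$ with probability at least $1-\delta/2$. Condition on a seed and readings for which this holds. Each eigenvalue below $1/2$ contributes more than $1/6$ to $\Phi(A_m)$. Extending $A_m$ by zero to $\mathbb R^D$, we get $A_m\succeq\frac12(I-\Pi)$, where $\Pi$ is an orthogonal projection of rank at most $m+6\Phi(A_m)\le C\kappa m/\delta$.

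Let $\Lambda=\operatorname{diag}(\lambda_j)$. The posterior expectation of $\|f^*-\hat f\|^2$ is at least

$$
\operatorname{tr}(\Lambda A_m)\ge\tfrac12T(C\kappa m/\delta).
$$

Under the posterior, $\hat f$ is fixed and $\|f^*-\hat f\|^2$ is a quadratic polynomial of a log-concave vector. By (5), it falls below $c\delta^2$ times its expectation with probability at most $\delta/2$. ∎

### A.5 Proof of Theorem 3

*Part (a).* Condition on the scheme's internal randomness, but not on the noise. After centring and dividing by $\sigma$, the readings are $\langle b_t,X\rangle+Z_t$ with independent standard Gaussians $Z_t$. Each posterior has a log-concave density on $\mathbb R^D$. Let $A_t$ now denote its covariance, and put

$$
H_t=I+\sum_{i\le t}b_ib_i^\top,\qquad v_t=b_t^\top A_{t-1}b_t,\qquad \gamma_t=b_t^\top H_{t-1}^{-1}b_t .
$$

The chain rule and the Gaussian maximum entropy bound give the first relation below. The matrix determinant lemma gives the second.

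$$
2\mathcal I\le\mathbb E\sum_t\log(1+v_t),\qquad \sum_t\log(1+\gamma_t)=\log\det H_m\le2\Gamma_m . \tag{11}
$$

We compare the two sums using $\Psi_t=\Phi(H_t^{1/2}A_tH_t^{1/2})\ge0$, for which $\Psi_0=0$. Fix a step with $b_t\ne0$. Write $b,v,\gamma$ for the quantities at this step, write $A=A_{t-1}$ and $H=H_{t-1}$, and set

$$
x=\frac{v}{1+v},\qquad \rho=\frac v\gamma,\qquad \ell=\log\frac{1+v}{1+\gamma}.
$$

Comparison with the best affine estimator gives $\mathbb E_{t-1}A_t\preceq A-Abb^\top A/(1+v)$. The Cauchy–Schwarz inequality gives $b^\top AHAb\ge v^2/\gamma$. Together these imply

$$
\mathbb E_{t-1}\operatorname{tr}(H_tA_t)\le\operatorname{tr}(HA)+x-\rho x .
$$

By Lemma 7(b) and $\det H_t=(1+\gamma)\det H$, it follows that

$$
\mathbb E_{t-1}\Psi_t-\Psi_{t-1}\le(B-\rho)x+\ell,\qquad B=1+C\kappa .
$$

The weighted arithmetic–geometric mean inequality gives $e^{-\ell}=1-x+x/\rho\ge\rho^{-x}$, so $\ell\le x\log\rho$. Since $2\log\rho\le1+\rho/2$, we obtain

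$$
\mathbb E_{t-1}\Psi_t-\Psi_{t-1}+\ell\le x\Big(B+1-\frac\rho2\Big)\le2(B+1)^2\frac{\gamma}{1+\gamma}. \tag{12}
$$

For the last inequality, the middle expression is nonpositive if $\rho\ge2(B+1)$. Otherwise we use $x\le\max\{1,\rho\}\,\gamma/(1+\gamma)$.

Take expectations in (12) and sum over $t$. Since $\sum_t\gamma_t/(1+\gamma_t)\le\min\{m,2\Gamma_m\}$, part (a) follows from (11).

*Part (b).* Centre, rescale and rotate the readings, and discard coordinates that contain only noise. The data become $W+Z$, where $Z$ is standard Gaussian and $W$ is log-concave with diagonal covariance $\mu_1\ge\dots\ge\mu_k>0$, with $k\le m$. Thus $\Gamma(\theta)=\frac12\sum_j\log(1+\mu_j)$.

Writing $h$ for differential entropy, define $d_j\ge0$ by

$$
h(W_j\mid W_1,\dots,W_{j-1})=\tfrac12\log(2\pi e\mu_j)-d_j .
$$

The slicing theorem, applied to $(W_1,\dots,W_i)$, gives $d_1+\dots+d_i\le Ci$ for every $i$. The chain rule and the conditional entropy power inequality give

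$$
\mathcal I\ge\sum_j\big[h(W_j+Z_j\mid W_1,\dots,W_{j-1})-h(Z_j)\big]\ge\frac12\sum_j\log(1+\mu_je^{-2d_j}).
$$

The last expression is at least $\Gamma(\theta)-\sum_jd_j\ge\Gamma(\theta)-Cm$. By concavity of the logarithm, it is also at least $\frac12\sum_je^{-2d_j}\log(1+\mu_j)$. Jensen's inequality gives $\sum_{j\le i}e^{-2d_j}\ge ci$ for every $i$. Since $\log(1+\mu_j)$ is nonincreasing, summation by parts yields $\mathcal I\ge c\,\Gamma(\theta)$. ∎

### A.6 Proofs of the corollaries

We first record a consequence of column selection. For any prior with finite covariance and integers $n\ge r\ge0$,

$$
e_{\rm A}(n)\le T(r)+\frac{r}{n+1-r}\big(T(r)+\sigma^2\big). \tag{13}
$$

To see this, centre $f^*$ and regard the random variables $f^*_i+\sigma Z_{i,l}$, for $i\le N$ and $l\le R$, as columns in $L^2(\mathbb P)$. Here the $Z_{i,l}$ are independent standard Gaussians. Projecting onto $X_1,\dots,X_{\min(r,D)}$ leaves total squared error $NR(T(r)+\sigma^2)$.

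Now select $n$ columns as in §A.1. The squared residual of an unselected column $(i,l)$ is $\sigma^2$ plus the kriging error at node $i$. The total squared residual is therefore at least

$$
NR\big(e_{\rm A}(n)+\sigma^2\big)-n\big(\max_i\operatorname{Var}f_i^*+\sigma^2\big).
$$

It is also at most $\frac{n+1}{n+1-r}NR(T(r)+\sigma^2)$. Dividing by $NR$ and letting $R\to\infty$ proves (13).

*Proof of Corollary 2.* Choose an integer $r\le C\kappa m$ with $T(r)\le e_{\rm on}(m)$, by Theorem 1. Then apply (13) with $n\ge r+r/\epsilon$. ∎

*Proof of Corollary 4.* Part (a) follows from (3). Part (b) is (13) with $r=d(\eta)$ and $n=2r$.

For (c), fix an optimal cover and put $n=\lceil\log\mathrm{Cov}_{\eta,\delta}(\mathcal P)\rceil+2$. For $i\ge1$ with $in\le D$, consider the block $(X_{(i-1)n+1},\dots,X_{in})$. Its density is at most $C^n$. So it lies in any given ball of radius $c\sqrt n$ with probability at most $e^{-n}$.

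Express the centres of the cover in the coordinates (1). With probability at least $1-\delta-e^{-2}>1/2$, the state is covered and its $i$th block is at distance at least $c\sqrt n$ from the $i$th block of every centre. On that event, the block contributes at least $c^2n\lambda_{in}$ to the squared distance to the nearest centre. This squared distance is at most $\eta^2$ for covered states. Summing over the blocks, with $\lambda_j=0$ for $j>D$, gives

$$
\eta^2\ge\tfrac12c^2\sum_{i\ge1}n\lambda_{in}\ge\tfrac12c^2\,T(n).
$$

Thus $d(C\eta)\le n$. ∎

*Proof of Corollary 5.* Let the components have weights $\pi_i$ and tail functions $T_i$. Applying Theorem 1 to each component gives $e_{\rm on}(m)\ge\sum_i\pi_iT_i(r)$ for an integer $r\le C\kappa m$. Let $E$ be the span of the component means and of the leading $r$ eigenvectors of each component. Then $\dim E\le M(r+1)$, and

$$
\sum_i\pi_iT_i(r)\ge\mathbb E\operatorname{dist}(f^*,E)^2\ge T(M(r+1)).
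$$

This proves the first claim. The second follows from (13). ∎

### A.7 Extension to function spaces

**Proposition 9.** *Let $\mathbb X_0$ be a separable Banach space continuously embedded in a Hilbert space with norm $\|\cdot\|$. Let $\mathcal P$ be a Borel law on $\mathbb X_0$ with $\mathbb E\|f^*\|^2<\infty$, all of whose finite-dimensional continuous linear images are log-concave. Then (3) holds, with $\kappa=\sup_N\kappa_N$, for online schemes that use bounded linear functionals on $\mathbb X_0$.*

*Proof.* First suppose that the scheme chooses from finitely many functionals. For any $n$, extend $X_1,\dots,X_n$ by Gram–Schmidt to a finite isotropic log-concave vector of which all these functionals are almost surely affine functions. Theorem 8 gives $\sum_{j\le n}\beta_j\le C\kappa m$. Since $n$ is arbitrary, (10) follows.

For a general scheme, fix the seed and assume that the error is finite. Scale the functionals into the dual unit ball, which is compact and metrizable in the weak-* topology. By truncating the output and using dominated convergence, we may assume that $\hat f$ is bounded.

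Given $\epsilon>0$, Lusin's theorem provides compact sets $K_t\subset\mathbb R^t$, for $1\le t\le m$, with two properties. The rule applied after $t$ readings is continuous on $K_t$, where for $t=m$ this rule is the decoder. Also, with probability at least $1-\epsilon$, the first $t$ readings lie in $K_t$ for every $t$.

Modify the scheme as follows. Before applying each rule, replace the readings by a measurably chosen nearest point of $K_t$. Then round each chosen functional to a finite weak-* net. The modified scheme uses finitely many functionals, so it satisfies (3).

On the event above, induction on $t$ shows that the modified readings and output converge to the original ones as the mesh of the net tends to zero. The outputs are uniformly bounded, and $\|f^*\|^2$ is integrable. Letting the mesh tend to zero, and then $\epsilon\to0$, proves (3) for the original scheme. ∎
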